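# Accelerated Gradient Descent by Concatenation of Imprecise Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concatenated stepsize schedules accelerate gradient descent by balancing their long steps exactly against the steps around them. We ask how much acceleration remains when each step may be executed at any length between $\theta$ times its prescribed value and the full value. For every $\theta\in(0,1]$, we prove that the optimal convergence exponent on smooth convex functions is $\log_2(1+\sqrt{1+\theta})$, for both the objective value and the squared gradient norm of the last iterate. Acceleration therefore survives stepsize errors of any bounded ratio. The schedules attaining this exponent are explicit. In contrast, the silver schedule has exponentially large worst-case error for every $\theta<1$, however much it is scaled down.

## 1. Introduction

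Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x_\star$. We normalize $L=1$. A stepsize schedule (SS) is a vector $h\in\mathbb R^n_+$, and it defines the gradient descent iterates

$$x_{i+1}=x_i-h_i\nabla f(x_i),\qquad i=0,\dots,n-1.$$

Altschuler and Parrilo [1] proved that their silver SS has rate $O(n^{-\log_2(1+\sqrt2)})$. Zhang and Jiang [10], and concurrently Grimmer, Shu and Wang [4], derived this rate from a general concatenation rule, in which two SSs are joined by one step computed from their sums. The lower bounds of Ma and Chen [7], Jung, Cho and Yun [6], and Ye and Liu [9] led to the optimality of the exponent. Jeong and Hong [5] then proved optimality up to a constant factor.

All of these results assume that the prescribed steps are the steps taken. The SSs of [10] consist of nested radicals, and their proofs use the exact values. This raises a natural question: *how precisely must a concatenated SS be executed, and what is the best rate at a given precision?*

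We allow each prescribed step $h_i$ to be replaced by an arbitrary $\hat h_i\in[\theta h_i,h_i]$, with a different factor at each iteration. This covers rounding, and any adaptive stepsize rule clipped to these intervals. After rescaling, relative errors of $\pm\epsilon$ correspond to $\theta=(1-\epsilon)/(1+\epsilon)$. We show that the optimal exponent is

$$\varrho(\theta)=\log_2\bigl(1+\sqrt{1+\theta}\bigr).$$

It exceeds $1$ for every $\theta>0$, and it is the silver exponent at $\theta=1$. To force the exponent within any fixed distance of $\varrho(\theta)$, only $O(\log n)$ steps need to deviate from a common scaling.

We know of no earlier accelerated guarantee in this model for general smooth convex functions. Vernimmen and Glineur [8] studied long steps under relative gradient errors numerically. Altschuler and Parrilo [2] analyzed multiplicative errors for random stepsizes on univariate strongly convex functions. The expression $\log_2(1+\sqrt{1+c})$ appears in [9], in a discussion of [6], where $c\ge1$ measures the inefficiency of a hard function. Our lower bound uses the hard functions of [9] and a recursion in the manner of [6].

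The main new argument is the upper bound. The executed blocks are not balanced against the steps that join them, so the concatenation theorems of [4, 10] do not apply. We instead derive one inequality for every interval of blocks. We combine these by an induction that follows the function values along the trajectory.

Section 2 contains preliminaries and the model. Section 3 constructs and analyzes the SSs, and Section 4 proves that their exponent is optimal. Section 5 compares them with existing constructions, and Section 6 concludes.

**Notation.** We write $g_i=\nabla f(x_i)$, $f_i=f(x_i)$ and $f_\star=f(x_\star)$. Square brackets denote concatenation. The *mass* of an SS $h$, which may be empty, is $1+\mathbf 1^Th$. We put $w=1+\sqrt{1+\theta}=2^{\varrho(\theta)}$, so that $w=2+\theta/w$.

## 2. SSs with Tolerance

### 2.1. Preliminaries

For a point $x$, let

$$x^+=x-\nabla f(x),\qquad \phi(x)=f(x)-f_\star-\tfrac12\|\nabla f(x)\|^2 .$$

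In this notation, the standard inequality for smooth convex functions [3, Theorem 5.8] reads

$$\phi(z)\ge\phi(x)+\langle\nabla f(x),z^+-x^+\rangle\qquad\text{for all }x,z. \tag{2.1}$$

Taking $x=x_\star$ gives $\phi\ge0$.

For $t\in[0,1]$, the map $x\mapsto x'=x-t\nabla f(x)$ is nonexpansive. Applying it to $x$ and $x'$ gives $\|\nabla f(x')\|\le\|\nabla f(x)\|$. Inequality (2.1) also gives

$$f(x)-f(x')\ge t\langle\nabla f(x'),\nabla f(x)\rangle+\tfrac12\|\nabla f(x)-\nabla f(x')\|^2\ge t\|\nabla f(x')\|^2. \tag{2.2}$$

The next lemma expresses the fact that a run of short steps is primitive in the sense of [10].

**Lemma 2.1.** *Let $h\in[0,1]^n$ have mass $U$. For every point $z$,*

$$\|x_n^+-z^+\|^2+2U\bigl(\phi(x_n)-\phi(z)\bigr)+U^2\|g_n\|^2\le\|x_0-z^+\|^2 .$$

*Proof.* Put $h_n=1$ and $x_{n+1}=x_n^+$. For $0\le i\le n$, expanding the square and using (2.1) gives

$$\|x_i-z^+\|^2-\|x_{i+1}-z^+\|^2\ge2h_i\bigl(f_i-f_\star-\phi(z)\bigr)+h_i(1-h_i)\|g_i\|^2 .$$

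We have $\|g_i\|\ge\|g_n\|$, and (2.2) gives $f_i\ge f_n+\|g_n\|^2\sum_{j=i}^{n-1}h_j$. The sum of the right sides is therefore at least

$$2U\bigl(f_n-f_\star-\phi(z)\bigr)+U(U-1)\|g_n\|^2=2U\bigl(\phi(x_n)-\phi(z)\bigr)+U^2\|g_n\|^2. \qquad\square$$

### 2.2. Worst-Case Bounds under Tolerance

For $h\in\mathbb R^n_+$, let $R(h)$ and $G(h)$ be the smallest constants such that

$$f_n-f_\star\le R(h)\cdot\tfrac12\|x_0-x_\star\|^2,\qquad \tfrac12\|g_n\|^2\le G(h)\,(f_0-f_\star)$$

for all dimensions and all $f,x_\star,x_0$.

**Definition 2.2.** A *$\theta$-execution* of $h$ is an SS $\hat h$ with $\theta h_i\le\hat h_i\le h_i$ for every $i$. Let $R_\theta(h)$ and $G_\theta(h)$ be the suprema of $R(\hat h)$ and $G(\hat h)$ over all $\theta$-executions.

These bounds also apply when the executed steps depend on $f$ and on the trajectory, since every such run realizes some $\theta$-execution.

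## 3. Concatenation with Tolerance

**Definition 3.1.** Let $m=\lceil3/\theta^2\rceil$ and $l_0=\lceil\log_2(5/\theta^2)\rceil$. Let $h^{(0)}$ consist of $m$ unit steps. Write $B_l=1+\theta\,\mathbf 1^Th^{(l)}$, and define

$$h^{(l)}=[h^{(l-1)},\alpha_l,h^{(l-1)}],\qquad 
\alpha_l=\begin{cases}1/\theta,&1\le l\le l_0,\\ B_{l-1}/w,&l>l_0.\end{cases}$$

Thus $B_l$ is the smallest mass of an execution of $h^{(l)}$.

The choice of $\alpha_l$ comes from balancing two outcomes. Ignoring additive constants, a shortened middle step leaves mass $2B+\theta\alpha$. A full middle step can overshoot the minimizer and reduce the effective mass to $B^2/\alpha$. These two quantities agree at $\alpha=B/w$.

**Theorem 3.2.** *Every $\theta$-execution of $h^{(l)}$ satisfies, at its last iterate,*

$$\|x_n^+-x_\star\|^2+B_l^2\|g_n\|^2\le\|x_0-x_\star\|^2. \tag{3.1}$$

*Moreover, $R_\theta(h^{(l)})\le2/B_l$ and $G_\theta(h^{(l)})\le1/(\theta B_l)$.*

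**Corollary 3.3.** *For every $\theta\in(0,1]$ and $n\ge1$, there is an explicit $h\in\mathbb R^n_+$ with*

$$R_\theta(h)\le100\,\theta^{-1}(n+1)^{-\varrho(\theta)},\qquad G_\theta(h)\le50\,\theta^{-2}(n+1)^{-\varrho(\theta)} .$$

**Remark 3.4.** Since $0<\varrho'(\theta)<1/2$, the choice $\theta=1-1/\log n$ retains the silver rate up to an absolute constant. Hence $\log_2\log n+O(1)$ significant bits per stepsize suffice for the optimal rate, whichever way the steps are rounded.

### 3.1. Proof of Theorem 3.2

Definition 3.1 gives $B_e=2B_{e-1}$ for $e\le l_0$ and $B_e=wB_{e-1}-1$ for $e>l_0$. Since $w<5/2$, $B_0\ge3/\theta$ and $\theta B_{l_0}\ge5m$, we have

$$1/\theta\le\alpha_e\le B_{e-1}/w\quad(e\ge1),\qquad \theta\alpha_e\ge m+2\quad(e>l_0). \tag{3.2}$$

Fix an execution of $h^{(l)}$. It consists of *runs* $0,\dots,N$ of short steps, where $N=2^l-1$, separated by *joins* $0,\dots,N-1$. Join $k$ follows run $k$. A join introduced at stage $e$ of the construction has *level* $e$.

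Let $U_k\in[B_0,m+1]$ be the executed mass of run $k$, and let $1+a_k$ be the executed length of join $k$. By (3.2), $a_k\ge0$. Set

$$\delta_k=a_k+U_{k+1},\qquad t_0=U_0,\qquad t_{k+1}=t_k+\delta_k .$$

Then $t_k$ is the mass of the execution through run $k$.

Let $\xi_k$ be the iterate at the end of run $k$. Write $y_k=\xi_k^+$, $\phi_k=\phi(\xi_k)$ and $r_k=\|\nabla f(\xi_k)\|^2$, and define

$$p_k=2a_k\phi_k+2U_{k+1}\phi_{k+1}+U_{k+1}^2r_{k+1}-a_k^2r_k,\qquad P=2U_0\phi_0+U_0^2r_0+\sum_{k=0}^{N-1}p_k .$$

Our aim is to prove $P\ge B_l^2r_N$. The first lemma contains everything that we use about $f$.

**Lemma 3.5.** *For every point $z$, all $0\le i\le j\le N$ and all $0\le k<N$,*

$$\|y_N-z^+\|^2+P\le\|x_0-z^+\|^2+2t_N\phi(z), \tag{3.3}$$

$$p_i+\dots+p_{j-1}\le(t_j-t_i)(\phi_i+\phi_j), \tag{3.4}$$

$$\phi_k-\phi_{k+1}\le\delta_kr_k. \tag{3.5}$$

*Proof.* Run $k+1$ starts at $y_k-a_k\nabla f(\xi_k)$. Since $a_k\ge0$, (2.1) gives

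$$\|y_k-a_k\nabla f(\xi_k)-z^+\|^2\le\|y_k-z^+\|^2-2a_k(\phi_k-\phi(z))+a_k^2r_k .$$

Combining this with Lemma 2.1, we obtain

$$\|y_k-z^+\|^2-\|y_{k+1}-z^+\|^2\ge p_k-2\delta_k\phi(z). \tag{3.6}$$

Summing over all $k$ and applying Lemma 2.1 to run $0$ proves (3.3).

For (3.4), sum (3.6) over $i\le k<j$, once with $z=\xi_i$ and once with $z=\xi_j$. The squared distances cancel when the two sums are added.

For (3.5), let $T$ be the nonexpansive map that performs run $k+1$. Then $\|\xi_{k+1}-T\xi_k\|\le(1+a_k)\sqrt{r_k}$. Short steps do not increase the gradient norm, so $\|T\xi_k-\xi_k\|\le(U_{k+1}-1)\sqrt{r_k}$. Hence

$$\|y_{k+1}-y_k\|\le\|\xi_{k+1}-\xi_k\|\le\delta_k\sqrt{r_k}.$$

Now apply (2.1) and the Cauchy–Schwarz inequality. $\square$

Comparing a block with both of its endpoints is the device behind the sufficient decrease lemma of [10]. Zhao [11] built a certificate from all intervals in the case of constant stepsizes.

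We next record what the construction guarantees. Selecting $q$ joins divides the remaining steps into $q+1$ *gaps*.

**Lemma 3.6.** *Select joins $k_1<\dots<k_q$. Let $M_0,\dots,M_q$ be the masses of the gaps, and let $\Pi=a_{k_1}\cdots a_{k_q}$. Then*

1. $M_0\cdots M_q\ge B_l\,\Pi$;
2. $M_0\cdots M_{q-1}\ge\Pi$ *and* $M_1\cdots M_q\ge\Pi$;
3. $M_1\cdots M_{q-1}\cdot\max_s a_{k_s}\ge\Pi$, *if $q\ge1$.*

*Proof.* We prove the stronger statements in which every gap is given its smallest possible mass. They are immediate for $q=0$ in parts 1 and 2, and for $q=1$ in part 3.

For the induction step, take a selected join $k$ of lowest level $e$. The two copies of $h^{(e-1)}$ next to it contain no selected join. Its adjacent gaps therefore have masses $M,M'\ge B:=B_{e-1}$, while $a_k\le B/w$.

If only one of these gaps occurs in the product, delete that factor and the join. This is allowed because the factor is at least $a_k$.

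If both occur, unselect the join. The merged gap has smallest mass $M''=M+M'+\theta\alpha_e-1$. The function $wMM'/B-M-M'$ is increasing in $M,M'\ge B$, and it equals $\theta B/w\ge\theta\alpha_e$ at $M=M'=B$. Thus $MM'\ge(B/w)M''\ge a_kM''$.

In both cases the claim follows from the one for $q-1$ joins. $\square$

For each $k$, consider the execution truncated after run $k$. Give each selection of its joins with $\Pi>0$ the value $M_0\cdots M_q/\Pi$, and let $W_k$ be the least value. Then $W_0=U_0$, and Lemma 3.6 gives $W_N\ge B_l$. For $0\le k<N$, define

$$\omega_k=\frac{W_{k+1}^2}{U_{k+1}^2},\qquad \sigma_k=W_k^2-a_k^2\omega_k,\qquad u_k=2a_k\omega_k+\frac{\sigma_k}{\delta_k},\qquad v_k=2U_{k+1}\omega_k-\frac{\sigma_k}{\delta_k}.$$

Also set $\omega_{-1}=\omega_N=1$, $v_{-1}=2U_0$ and $u_N=0$.

**Lemma 3.7.** *We have $\sigma_k\ge0$ and $\omega_k\ge1$. For $0\le i\le j\le N$ and $\tau=t_j-t_i$,*

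$$W_j^2-W_i^2\le v_{i-1}\tau+\omega_{i-1}\tau^2, \tag{3.7}$$

$$W_i^2-W_j^2\le u_j\tau+\omega_j\tau^2. \tag{3.8}$$

*Proof.* If $a_k>0$, adding join $k$ to a selection for $W_k$ gives $W_{k+1}\le W_kU_{k+1}/a_k$. Hence $\sigma_k\ge0$, which is also clear when $a_k=0$. By part 2 of Lemma 3.6, the value of a selection is at least the mass of its last gap. Hence $\omega_k\ge1$.

*Proof of (3.7).* For $i=0$, it follows from $W_j\le t_j=U_0+\tau$. For $i\ge1$, write $W_i=\lambda M$, where $M\ge U_i$ is the mass of the last gap of an optimal selection. Extending that gap gives $W_j\le\lambda(M+\tau)$. Since $\omega_{i-1}\ge\lambda^2$, it suffices to prove $v_{i-1}\ge2\lambda^2M$.

If join $i-1$ is selected, then $M=U_i$ and $\lambda a_{i-1}\ge W_{i-1}$. So $\sigma_{i-1}=0$, and $v_{i-1}=2\lambda^2M$.

Otherwise, the same selection gives $W_{i-1}\le\lambda(M-U_i)$. Since $\delta_{i-1}\ge U_i$,

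$$v_{i-1}\ge\lambda^2\,\frac{2M^2-(M-U_i)^2}{U_i}\ge2\lambda^2M .$$

*Proof of (3.8).* Take an optimal selection for $W_k$, where $k\ge i$. Its joins before run $i$ form a selection for $W_i$. Consequently,

$$W_k\ge W_i\prod_{\text{selected }s\ge i}\frac{\text{mass of the gap following join }s}{a_s}. \tag{3.9}$$

There are three cases.

- Suppose $j=N$. Then (3.9) and part 2 of Lemma 3.6 give $W_N\ge W_i$.

- Suppose $j<N$ and $\tau+a_j<U_{j+1}$. For $i\le s<j$ we have $a_s<m+1$, so join $s$ has level at most $l_0$ by (3.2). Thus $a_s\le1/\theta\le U_{s+1}$, and (3.9) gives $W_j\ge W_i$. This suffices because $u_j\ge0$.

- Suppose $j<N$ and $\tau+a_j\ge U_{j+1}$. Apply (3.9) with $k=j+1$. If the product is nonempty, part 3 of Lemma 3.6 bounds it below by $U_{j+1}/\max_{i\le s\le j}a_s$. Whether or not it is empty, it is at least $U_{j+1}/(\tau+a_j)$. Therefore
$$W_i^2\le\omega_j(\tau+a_j)^2\le\omega_j\tau^2+u_j\tau+W_j^2. \qquad\square$$

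We now combine the interval inequalities (3.4). For arbitrary real sequences $(\phi,p)$, define the linear expression

$$\Lambda_{ij}(b)=\sum_{k=i}^{j-1}\bigl[u_k\phi_k+v_k\phi_{k+1}-(\omega_k-b)p_k\bigr].$$

Call $(\phi,p)$ *admissible on $[i,j]$* if $\phi_i,\dots,\phi_j\ge0$ and (3.4) holds on every subinterval of $[i,j]$.

An *affine pair* has the form $\phi_k=\beta+st_k$ and $p_k=\delta_k(\phi_k+\phi_{k+1})$. It satisfies (3.4) with equality, so subtracting it preserves (3.4). The definitions give $u_k+v_k=2\omega_k\delta_k$ and $\delta_k(v_k-\omega_k\delta_k)=W_{k+1}^2-W_k^2$. Hence an affine pair has

$$\Lambda_{ij}(b)=s(W_j^2-W_i^2)+b(t_j-t_i)(\phi_i+\phi_j). \tag{3.10}$$

**Lemma 3.8.** *Let $(\phi,p)$ be admissible on $[i,j]$, and let $b\le\omega_k$ for all $i\le k<j$.*

- *(a) If $\phi_i=\phi_j=0$, then $\Lambda_{ij}(b)\ge0$.*
- *(b) If $\phi_j=0$ and $b=\omega_{i-1}$, then $v_{i-1}\phi_i+\Lambda_{ij}(b)\ge0$.*
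- *(c) If $\phi_i=0$ and $b=\omega_j$, then $\Lambda_{ij}(b)+u_j\phi_j\ge0$.*

*Proof.* We use induction on $j-i$, proving (a) first at each length. The case $i=j$ is trivial.

(a) Choose $k\in\{i,\dots,j-1\}$ with $\omega_k$ minimal. By (3.4), $p_i+\dots+p_{j-1}\le0$. Hence

$$\Lambda_{ij}(b)\ge\Lambda_{ij}(\omega_k)=\bigl[\Lambda_{ik}(\omega_k)+u_k\phi_k\bigr]+\bigl[v_k\phi_{k+1}+\Lambda_{k+1,j}(\omega_k)\bigr].$$

The brackets are nonnegative by (c) and (b) on shorter intervals.

(b) By (3.7) and (3.10), the claim holds for the affine pair with $\phi_k=t_j-t_k$. Subtract the largest multiple of this pair that keeps $\phi_i,\dots,\phi_j$ nonnegative. By linearity, it suffices to treat the remainder. It is admissible, and it has $\phi_e=\phi_j=0$ for some $i\le e<j$. For the remainder,

$$v_{i-1}\phi_i+\Lambda_{ij}(b)=\bigl[v_{i-1}\phi_i+\Lambda_{ie}(b)\bigr]+\Lambda_{ej}(b)\ge0,$$

by (b) on the shorter interval $[i,e]$ and (a) on $[e,j]$.

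(c) By (3.8) and (3.10), the claim holds for the affine pair with $\phi_k=t_k-t_i$. Subtract its largest permitted multiple, which produces a zero at some $i<e\le j$. Then apply (a) on $[i,e]$ and (c) on the shorter interval $[e,j]$. $\square$

*Proof of Theorem 3.2.* The sequences of the trajectory are admissible on $[0,N]$. Subtract the affine pair with slope zero and value $\phi_e=\min_k\phi_k$. By (3.10), this pair contributes $2t_N\phi_e\ge0$ to $v_{-1}\phi_0+\Lambda_{0N}(1)$. The remainder contributes a nonnegative amount, by Lemma 3.8(b) on $[0,e]$ and Lemma 3.8(c) on $[e,N]$. Thus

$$2U_0\phi_0+\Lambda_{0N}(1)\ge0. \tag{3.11}$$

Next, $\sigma_k\ge0$ and (3.5) give

$$\begin{aligned}\omega_kp_k&=W_{k+1}^2r_{k+1}-W_k^2r_k+\sigma_kr_k+2\omega_k(a_k\phi_k+U_{k+1}\phi_{k+1})\\&\ge W_{k+1}^2r_{k+1}-W_k^2r_k+u_k\phi_k+v_k\phi_{k+1}.\end{aligned}$$

Summing over $k$ and using (3.11), we obtain

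$$P\ge W_N^2r_N+2U_0\phi_0+\Lambda_{0N}(1)\ge B_l^2r_N .$$

Inequality (3.3) with $z=x_\star$ now proves (3.1). By (2.1) and (3.1),

$$f_n-f_\star\le\|g_n\|\,\|x_n^+-x_\star\|+\tfrac12\|g_n\|^2\le\bigl(B_l^{-1}+B_l^{-2}\bigr)\tfrac12\|x_0-x_\star\|^2,$$

which gives the bound on $R_\theta$.

Finally, (3.3) with $z=x_0$ gives $P\le\|g_0\|^2+2t_N\phi(x_0)\le2t_N(f_0-f_\star)$. Since $t_N\le B_l/\theta$, the bound on $G_\theta$ follows. $\square$

### 3.2. Proof of Corollary 3.3

Write $\varrho=\varrho(\theta)$. The length $n_l$ of $h^{(l)}$ satisfies $n_l+1=2^l(m+1)$. The quantity $B_l-1$ starts at $\theta m$. It grows by a factor of at least $2$ at each level through $l_0$, and by at least $w$ afterwards. Hence

$$B_l\ge\theta m\,w^l(2/w)^{l_0}=\frac{\theta m}{m+1}\,(n_l+1)^{\varrho}\,\bigl(2^{l_0}(m+1)\bigr)^{1-\varrho}.$$

We have $2^{l_0}(m+1)\le50\theta^{-4}$ and $\varrho-1\le\theta/2$. Also $(50\theta^{-4})^{\theta/2}\le\sqrt{50}\,\mathrm e^{2/\mathrm e}<15$. Since $m\ge3$, it follows that $B_l\ge\theta(n_l+1)^\varrho/20$.

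For $n\ge m$, take the largest $l$ with $n_l\le n$ and append zero steps. Then $n_l+1>(n+1)/2$, so $B_l\ge\theta(n+1)^\varrho/50$.

For $n<m$, take $n$ unit steps. By Lemma 2.1, the bounds of Theorem 3.2 hold with $B_l$ replaced by $1+\theta n\ge\theta(n+1)^\varrho/15$. $\square$

## 4. Optimality of the Exponent

**Theorem 4.1.** *For every $\theta\in(0,1]$ and $\epsilon>0$, there are $c_0,K>0$ such that, for all $n\ge1$ and $h\in\mathbb R^n_+$,*

$$R_\theta(h)\ge c_0(n+1)^{-\varrho(\theta)-\epsilon},\qquad G_\theta(h)\ge c_0(n+1)^{-\varrho(\theta)-\epsilon}.$$

*The first bound is witnessed by an execution that differs from $\theta h$ in at most $K\log(n+1)$ entries.*

Together with Corollary 3.3, this answers the question of Section 1.

**Corollary 4.2.** *For each fixed $\theta\in(0,1]$, as $n\to\infty$,*

$$\inf_{h\in\mathbb R^n_+}R_\theta(h)=n^{-\varrho(\theta)+o(1)},\qquad \inf_{h\in\mathbb R^n_+}G_\theta(h)=n^{-\varrho(\theta)+o(1)} .$$

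### 4.1. Proof of Theorem 4.1

We use the following result of Ye and Liu.

**Lemma 4.3** ([9, Lemma 2.4]). *For every $c>1$ there is $A\ge2$ with the following property. In any nonnegative SS $\hat h$, select $k\ge0$ steps $b_1,\dots,b_k>2$, listed in order of occurrence. Let $s_1,\dots,s_{k+1}$ be the sums of the steps in the resulting gaps. Then*

$$R(\hat h)\ge\frac{1}{4(1+s_{k+1})}\prod_{i=1}^k\lambda_i^2,\qquad \lambda_i=\frac{b_i-2}{c(A+s_i)}. \tag{4.1}$$

*Proof of Theorem 4.1.* Choose $c>1$ so that $p:=\log_2(1+\sqrt{1+c^2\theta})\le\varrho(\theta)+\epsilon/2$. Put

$$\vartheta=c^2\theta,\qquad z_i=\frac{\max\{h_i-2,0\}}{c^2A}.$$

Given a set $C$ of $k$ indices with $z_i>0$, execute those steps in full and multiply all other steps by $\theta$. For the $i$th gap, let

$$M_i=1+(\text{number of its steps})+\vartheta\sum_{j\text{ in the gap}}z_j .$$

Then $A+s_i\le AM_i$, and therefore

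$$\prod_{i=1}^k\lambda_i\ge\frac{c^k}{Q},\qquad\text{where } Q=\frac{M_1\cdots M_k}{\prod_{j\in C}z_j}. \tag{4.2}$$

*Objective value.* Apply Lemma A.2 with all weights equal to $1$, except that the last is $1+(n+1)^p$. It gives a set $C$ with

$$Q\bigl(M_{k+1}+(n+1)^p\bigr)\le(2n+2)^p .$$

By the AM–GM inequality, $4Q^2M_{k+1}\le(4n+4)^p$. Hence the right side of (4.1) is at least

$$\frac{c^{2k}}{A(4n+4)^p}. \tag{4.3}$$

This proves the first bound.

*Number of altered entries.* If $R(\theta h)>1$, the execution $\theta h$ is already a witness. Otherwise, the functions $f(x)=\mu x^2/2$ show that the polynomial $\mu\prod_i(1-\theta h_i\mu)^2$ is bounded by $1$ on $[0,1]$. Its second derivative at zero is $-4S$, where $S=\theta\mathbf 1^Th$. Markov's inequality states that $\max|\chi'|\le2(\deg\chi)^2\max|\chi|$ on $[0,1]$ for every polynomial $\chi$. Applying it twice gives $S\le(2n+1)^4$.

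We can therefore choose an integer $k_0=O(\log(n+1))$ with

$$c^{k_0}\ge\max\{A(4n+4)^p,\;4(1+S)^3\}.$$

If $k\le2k_0$, we are done. Otherwise, (4.3) gives $\prod_i\lambda_i^2\ge c^k$. Divide the selected steps into consecutive groups with sizes between $k_0$ and $2k_0$. Over some group, the product of the $\lambda_i^2$ is at least $c^{k_0}$.

Select only that group, and multiply every other step by $\theta$. Its first ratio decreases by a factor of at most $1+S$, and its other ratios do not change. The final gap has sum at most $S$. For this execution, (4.1) gives $R(\hat h)\ge c^{k_0}/(4(1+S)^3)\ge1$.

*Gradient norm.* Let $\eta(\hat h)$ be the supremum of $\|g_n\|/\|x_0-x_\star\|$ over all instances. Smoothness gives $R([\hat h,b])\le R(\hat h)+b^2\eta(\hat h)^2$. Apply Lemma 4.3 to $[\hat h,b]$, selecting $b$ as well, and let $b\to\infty$. With (4.2), this gives

$$\eta(\hat h)\ge\frac{1}{2cA\,QM_{k+1}} .$$

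By Lemma A.2 with unit weights, every SS of length $n$ thus has an execution with $\eta\ge(2cA)^{-1}(n+1)^{-p}$.

Apply this to $[h',h]$, where $h'\in\mathbb R^n_+$ is the SS of Corollary 3.3. Every execution of $[h',h]$ has $\eta^2\le R_\theta(h')G_\theta(h)$. It follows that $G_\theta(h)\ge c_0(n+1)^{\varrho(\theta)-2p}$ for a suitable $c_0>0$, which proves the second bound. $\square$

## 5. Comparisons with Existing Constructions

One might try to protect an existing SS by multiplying it by a small safety factor. This fails for the silver SS, which is the primitive SS $h_\circ^{(n)}$ of [10] for $n=2^l-1$. With $\rho=1+\sqrt2$, it is given by $\pi^{(0)}=[\,]$ and $\pi^{(l)}=[\pi^{(l-1)},1+\rho^{l-2},\pi^{(l-1)}]$. Its mass is $\rho^l$.

**Proposition 5.1.** *For every $\theta\in(0,1)$ and $\gamma>0$, there is $\beta>0$ such that $R_\theta(\gamma\pi^{(l)})\ge\exp(\beta2^l)$ for all large $l$.*

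*Proof.* Choose $c>1$ with $c^3\theta<1$, and let $A$ be given by Lemma 4.3. Fix $j$ so large that $A+\theta\gamma\rho^j\le c\theta\gamma\rho^j$ and $\gamma\rho^{i-2}-2\ge\gamma\rho^{i-2}/c$ for all $i>j$.

Select the $k=2^{l-j}-1$ steps of levels $i>j$ and execute them in full. Multiply the other steps by $\theta$. Since $\sum_{i=j+1}^l(i-2)2^{l-i}=jk+j-l$, we have

$$\prod_i\lambda_i\ge(c^3\theta)^{-k}\rho^{\,j-l}.$$

The sum of the final gap does not depend on $l$, so (4.1) proves the claim. $\square$

A second approach is to use the concatenation formula of [10] with the smallest possible block sums. For two equal blocks of smallest mass $B$, it prescribes the step $1+(\sqrt2-1)B$. The smallest mass then grows asymptotically by the factor $2+(\sqrt2-1)\theta$, which is less than $w$ for $0<\theta<1$. By (4.1) with $k=0$, this approach cannot attain the optimal exponent. Table 1 shows the difference.

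**Table 1.** Exponents at several tolerances.

| $\theta$ | $1$ | $0.99$ | $0.9$ | $0.5$ | $0.1$ |
|---|---|---|---|---|---|
| Upper limit for the second approach | 1.2716 | 1.2691 | 1.2466 | 1.1422 | 1.0296 |
| Optimal exponent $\varrho(\theta)$ | 1.2716 | **1.2694** | **1.2500** | **1.1536** | **1.0348** |

## 6. Conclusion

Acceleration by concatenation does not require precise stepsizes. If each step is controlled only up to a factor $\theta$, an explicit SS attains the exponent $\log_2(1+\sqrt{1+\theta})$ for both the objective value and the squared gradient norm. No predetermined nonnegative SS has a better exponent for either criterion.

Our bounds leave a factor $n^{o(1)}$ undetermined. For the objective value at $\theta=1$, this factor is known to be constant [5], and we do not know whether the same holds for $\theta<1$. It is also open what exponent is possible when later prescribed steps may depend on the lengths of the steps already executed.

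## Appendix A. Technical Lemmas

In this appendix, $\vartheta>0$ and $p=\log_2(1+\sqrt{1+\vartheta})$. The first lemma extends the argument of [10, Lemma A.1], which treats $\vartheta=1$.

**Lemma A.1.** *If $x,y\ge0$ and $x+y+\vartheta xy=1$, then $x^{1/p}+y^{1/p}\ge1$.*

*Proof.* Let $H(s)=(1+\vartheta s^p)(1+\vartheta(1-s)^p)$. Then $H(0)=H(1/2)=1+\vartheta$. On $(0,1/2]$, the sign of $H'$ is opposite to that of

$$\zeta(s)=s^{1-p}-(1-s)^{1-p}+\vartheta(2s-1).$$

The function $\zeta$ is convex there and vanishes at $1/2$. So the set where $\zeta\le0$ is an interval ending at $1/2$. Hence $H$ is first nonincreasing and then nondecreasing on $[0,1/2]$. By symmetry, $H\le1+\vartheta$ on $[0,1]$.

If $x^{1/p}+y^{1/p}<1$, then $1+\vartheta=(1+\vartheta x)(1+\vartheta y)<H(x^{1/p})$, a contradiction. $\square$

Now take weights $U_0,\dots,U_n>0$ and $z\in\mathbb R^n_+$, and form the list

$$U_0,\ \vartheta z_0,\ U_1,\ \dots,\ \vartheta z_{n-1},\ U_n .$$

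For $C\subseteq\{0,\dots,n-1\}$, cut the list by deleting the entries $\vartheta z_k$ with $k\in C$. Let $V_C$ be the product of the sums of the pieces, divided by $\prod_{k\in C}z_k$. If that denominator is zero, set $V_C=\infty$. The next proof splits an extremal SS at one step, an idea used in [6, 9].

**Lemma A.2.** $\displaystyle\min_CV_C\le\Bigl(\sum_{i=0}^nU_i^{1/p}\Bigr)^p.$

*Proof.* We use induction on $n$. The case $n=0$ is clear.

Let $F(z)=\min_CV_C$, which is positive and continuous. Taking $C=\{k:z_k\ge1\}$ shows that $F(z)\to0$ as $\|z\|\to\infty$. We may therefore assume that $z$ maximizes $F$. Call $C$ *tight* if $V_C=F(z)$.

Adding a cut at $k$ multiplies $V_C$ by

$$\frac{XY}{z_k(X+Y+\vartheta z_k)},$$

where $X$ and $Y$ are the sums of the two new pieces. This factor is strictly increasing in $X$ and $Y$. Add the elements of $C'\setminus C$ one at a time to both $C$ and $C\cap C'$. For sets of finite value, this gives

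$$V_{C\cup C'}V_{C\cap C'}\le V_CV_{C'},$$

with strict inequality if $C$ and $C'$ are nonempty and disjoint. Consequently, intersections of tight sets are tight, and any two nonempty tight sets intersect.

*The empty set is tight at every maximizer.* Otherwise some $k$ belongs to all tight sets, and slightly decreasing $z_k$ increases $F$.

*Some singleton is tight.* Some nonempty set is tight, since otherwise slightly increasing any $z_k$ increases $F$. There is therefore a nonempty tight set contained in all nonempty tight sets. Suppose that it contains distinct indices $j,k$ with $z_j\ge z_k$. Replace these entries by $(1+t)z_j$ and $z_k/(1+t)$, for a small $t>0$. The values of the nonempty tight sets do not change, while $V_\emptyset$ increases. The new point is a maximizer at which the empty set is not tight, a contradiction.

Let $\{k\}$ be tight, with pieces of sums $X$ and $Y$. Then

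$$F=X+Y+\vartheta z_k=XY/z_k .$$

Lemma A.1, applied to $X/F$ and $Y/F$, gives $F^{1/p}\le X^{1/p}+Y^{1/p}$.

Since $\{k\}$ is tight, further cuts on either side cannot reduce its value. Thus $X$ and $Y$ are the minimum values of the two shorter lists. By induction, $X^{1/p}\le\sum_{i\le k}U_i^{1/p}$ and $Y^{1/p}\le\sum_{i>k}U_i^{1/p}$. $\square$
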